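\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rema}[theo]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rP}{\mathrm{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vect}{vec}

\title{Selective Inference for Multi-dimensional Change Point Detection\\ without the Polyhedral Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the significance of a change point (CP) found by selecting both dimensions and a time point in a multi-dimensional sequence.
Umezu and Takeuchi showed that, for every weighted rank aggregation method, a truncated normal pivot is exactly uniform given the selection event.
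We give a short, self-contained proof of their theorem with the same truncation points.
The pivot is defined on the whole sample space and is shown, by one computation on an interval, to be uniform and \emph{independent} of the selection event.
Neither the shape of the event nor the conditional law of the statistic has to be found.
The proof allows ties and singular covariance matrices, and the same computation identifies exactly the null hypothesis under which the pivot is uniform.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns inference after change point (CP) detection in a multi-dimensional sequence.
A typical case is a genomic study in which only some of the patients share a copy number change.
A detection method then selects twice: it picks dimensions when it aggregates their scores, and it picks a time point when it scans the aggregated score.
A valid $p$-value has to account for both choices.

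\citet{UT17} obtained such a $p$-value for the class of weighted rank aggregation (WRAG) methods.
Their main result, Theorem~2 of that paper, says that a truncated normal distribution function, evaluated at the selected score, is uniform given the selection event.
They encode the event as a polyhedron through three families of Kronecker product matrices, extend the polyhedral lemma of \citet{Lee16} to random matrices, and finish by invoking Theorem~5.2 of \citet{Lee16}.

Our contribution is a simpler proof, and its idea takes a few sentences.
Whether the selection event occurs depends only on the signs of finitely many normal variables.
Regress them on the test statistic and fix the residuals.
Each variable becomes an affine function of the statistic, and the zeros of these functions cut the real line into intervals.
On every interval the signs are constant, and the pivot is at most $\alpha$ on exactly a fraction $\alpha$ of the probability mass.
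Since this fraction is the same for \emph{all} intervals, we never need to know which of them belong to the selection event.

In \S\ref{sec:setup} we fix the model and describe the existing proofs.
\S\ref{sec:main} contains the main theorem, the one lemma behind it, and a short power analysis.
\S\ref{sec:extension} treats multiple CPs.
Appendix~\ref{app:points} checks that our truncation points agree with the original ones, and Appendix~\ref{app:proofs} gives the proofs.

\paragraph{Notations}
Let $[n]=\{1,\ldots,n\}$, $\RR_+=[0,\infty)$ and $\|\bm{a}\|_P^2=\bm{a}^\top P\bm{a}$.
The vector of $n$ ones is $\bm{1}_n$, the indicator function is $I\{\cdot\}$, and $\sgn$ takes values in $\{-1,0,1\}$.
We set $\max\emptyset=-\infty$ and $\min\emptyset=\infty$.
With $\Phi$ the standard normal distribution function and $-\infty\le a<b\le\infty$, we write
\begin{align*}
F_{\mu,v^2}^{[a,b]}(x)
=\frac{\Phi((x-\mu)/v)-\Phi((a-\mu)/v)}{\Phi((b-\mu)/v)-\Phi((a-\mu)/v)},
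\qquad a\le x\le b.
\end{align*}

\section{Problem Setup and Related Work}
\label{sec:setup}

\subsection{Problem Setup}

We work in the model of \citet{UT17}.
The data form a matrix $Y=(\bm{y}_1,\ldots,\bm{y}_T)\in\RR^{N\times T}$, where $N,T\ge2$, and
\begin{align*}
\vect(Y)\sim\mathrm{N}_{NT}(\vect(M),\Xi\otimes\Sigma).
\end{align*}
The mean $M=(\bm{m}_1,\ldots,\bm{m}_T)$ is unknown.
The covariance matrices $\Xi\in\RR^{T\times T}$ and $\Sigma\in\RR^{N\times N}$ are known and may be singular.

\paragraph{CUSUM scores and their ranks}
At time $u\in[T-1]$, the CUSUM scores of the $N$ dimensions are the entries of
\begin{align*}
\bm{S}(u)=Y\bm{\eta}_u,
\qquad
\bm{\eta}_u=\left\{\frac{u(T-u)}{T}\right\}^{1/2}
\left(\frac{1}{u}\bm{1}_u^\top,\,-\frac{1}{T-u}\bm{1}_{T-u}^\top\right)^\top.
\end{align*}
Let $\hat{P}_u$ be the diagonal matrix of their signs, and let $\hat{G}_u$ be the permutation matrix that sorts their absolute values in decreasing order.
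The sorted absolute values are $\bm{\rho}(u)=\hat{G}_u\hat{P}_u\bm{S}(u)$.

\paragraph{WRAG methods}
A WRAG method is specified by weight vectors $\bm{c}_1,\ldots,\bm{c}_{N-1}\in\RR^N$.
It computes
\begin{align*}
\hat{\theta}_l(u)=\bm{c}_l^\top\bm{\rho}(u),
\qquad
\cF(\bm{S}(u))=\max_{l\in[N-1]}\hat{\theta}_l(u),
\end{align*}
and returns the pair $(\hat{t},\hat{k})$ that maximizes $\hat{\theta}_l(u)$ over $(u,l)$.
As in the original paper, the aggregation function $\cF$ takes values in $\RR_+$.
Ties in sorting or maximizing are broken by a fixed order of the indices.
The class includes $\ell_1$-aggregation, top $K$-aggregation, $\ell_\infty$-aggregation \citep{Jir15} and double CUSUM aggregation \citep{Cho16}.

\paragraph{Selection event and null hypothesis}
Fix non-random values $t,k,G_u,P_u$ for which the selection event
\begin{align*}
\cE=\bigl\{(\hat{t},\hat{k})=(t,k)\bigr\}\cap
\bigcap_{u\in[T-1]}\bigl\{(\hat{G}_u,\hat{P}_u)=(G_u,P_u)\bigr\}
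\end{align*}
has positive probability.
Put $\bm{\delta}=P_tG_t^\top\bm{c}_k$ and
\begin{align}
\label{eq:X}
X=\bm{\delta}^\top Y\bm{\eta}_t\sim\mathrm{N}(\mu,v^2),
\qquad
\mu=\bm{\delta}^\top M\bm{\eta}_t,
\qquad
v^2=\|\bm{\eta}_t\|_\Xi^2\|\bm{\delta}\|_\Sigma^2.
\end{align}
We assume $v>0$, as does the original theorem, whose hypotheses involve division by $v^2$.
The null hypothesis is $\mathrm{H}_0:\mu=0$; see Remark~\ref{rem:null}.

\subsection{Related Work}

\paragraph{Proofs for polyhedral and convex events}
The truncated normal pivot is due to \citet{Lee16} and \citet{Tib16}.
The usual proof of its validity has four steps:
\begin{enumerate}
\item[(i)] represent the selection event as a polyhedron;
\item[(ii)] find its intersection with a line, treating positive, negative and zero slopes separately;
\item[(iii)] identify the law of the statistic given both the event and the residual;
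\item[(iv)] apply the probability integral transform, and integrate over the law of the residual given the event.
\end{enumerate}
The shortest version we know is in \citet[\S5]{Fit14}.
There, convexity of the event replaces the algebra in (ii), so that one must prove convexity and then find the endpoints separately.
For a non-convex event, that argument truncates to the whole intersection with the line, which need not be an interval.
\citet{Sood24} formulates (iii) and (iv) on the $p$-value scale for general selection rules.
Recent proofs, such as that of \citet[Appendix~A.1]{Kat26}, also pass through the conditional law.

Our proof omits (ii) and (iii).
In place of (i), it uses only the fact that the event is determined by a list of signs, and it averages over the unconditional law of the residual.
The endpoints are explicit by definition.

\paragraph{Ideas taken from earlier work}
We use the decomposition of a normal vector into a statistic and an independent residual just as \citet{Lee16} do.
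Our list of comparisons is the one that \citet{UT17} encode in their constraint matrices.
Dividing a line into intervals on which an algorithm behaves identically is a standard way to \emph{compute} truncation regions \citep[e.g.,][]{Sug21}.
In particular, \citet{Kat26} describe such an interval by the nearest roots on either side, as we do.
The principle that validity under finer conditioning implies validity under coarser conditioning is in \citet{Fit14}.
Finally, the relative position of a uniform variable within its cell of a partition is again uniform, and is independent of the cell.
This fact is folklore in random variate generation, where it serves to reuse random numbers \citep[see][]{Dev86}.
What we add is the arrangement of these ideas into an unconditional independence statement that yields the theorem directly.

\section{Selective Inference through Cut Points}
\label{sec:main}

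We first state a lemma that involves no selection event, and then apply it to WRAG methods.

\subsection{A Pivot Independent of All Signs}

\begin{lemm}[Cut Point Lemma]
\label{lem:cut}
Let $X,g_1,\ldots,g_n$ be jointly normal, possibly with singular covariance, where $X\sim\mathrm{N}(\mu,v^2)$ and $v>0$.
Put $\beta_i=\Cov(g_i,X)/v^2$.
For each $i$ with $\beta_i\ne0$, call $x_i=X-g_i/\beta_i$ a \emph{cut point}, and let
\begin{align}
\label{eq:LU}
L=\max\{x_i\mid x_i\le X\},
\qquad
U=\min\{x_i\mid x_i>X\}.
\end{align}
Then $V=F_{\mu,v^2}^{[L,U]}(X)$ follows $\mathrm{Unif}(0,1)$ and is independent of $\bm{s}=(\sgn g_1,\ldots,\sgn g_n)$.
\end{lemm}

The proof, in Appendix~\ref{app:lem}, consists of one identity and Fubini's theorem.

\subsection{Application to WRAG Methods}

Let $\tilde{\bm{\rho}}(u)=G_uP_u\bm{S}(u)$.
Because $G_u$ and $P_u$ are fixed, this vector is linear in $Y$, and $X=\bm{c}_k^\top\tilde{\bm{\rho}}(t)$.
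As $g_1,\ldots,g_n$ we take the linear functions
\begin{align}
\label{eq:list}
\underbrace{S_i(u)}_{\text{signs}},
\qquad
\underbrace{\tilde{\rho}_j(u)-\tilde{\rho}_{j+1}(u)}_{\text{ranks}},
\qquad
\underbrace{X-\bm{c}_l^\top\tilde{\bm{\rho}}(u)}_{\text{maximizer}},
\qquad
X,
\end{align}
where $u\in[T-1]$, $i\in[N]$ and $j,l\in[N-1]$.

\begin{theo}[\citealp{UT17}, Theorem~2]
\label{thm:main}
For any WRAG method, let $L$ and $U$ be given by \eqref{eq:LU} for the statistic \eqref{eq:X} and the list \eqref{eq:list}.
They do not depend on $M$, they satisfy $0\le L<U\le\infty$ on $\cE$, and for every $M$,
\begin{align*}
\Bigl[F_{\mu,v^2}^{[L,U]}(\hat{\theta}_k(t))\Bigm|\cE\Bigr]\sim\mathrm{Unif}(0,1).
\end{align*}
In particular, under $\mathrm{H}_0$, $F_{0,v^2}^{[L,U]}(\hat{\theta}_k(t))$ is uniform given $\cE$.
\end{theo}

In Appendix~\ref{app:thm} we deduce the theorem from Lemma~\ref{lem:cut} by observing that
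\begin{itemize}
\item the signs of the variables \eqref{eq:list} decide whether $\cE$ occurs, and
\item $\hat{\theta}_k(t)=X$ whenever it does.
\end{itemize}
The resulting selective $p$-value is
\begin{align}
\label{eq:p}
p=\frac{\Phi(U/v)-\Phi(\hat{\theta}_k(t)/v)}{\Phi(U/v)-\Phi(L/v)}.
\end{align}
By Appendix~\ref{app:points}, it is the $p$-value of \citet{UT17}.
Although they write $U\in\RR_+$, their formula also gives $U=\infty$ when no constraint bounds the statistic from above.

\begin{rema}
\label{rem:null}
\citet{UT17} display the null hypothesis as $\bm{m}_t=\bm{m}_{t+1}$.
They identify it with $\mu=0$ in their \S3.3, and $\mu=0$ is what their proof uses.
The first condition implies the second if no other time point carries a change, but not in general.
Theorem~\ref{thm:power} below shows that \eqref{eq:p} is uniform given $\cE$ \emph{only} when $\mu=0$, so our hypothesis cannot be weakened.
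Appendix~\ref{app:null} gives an example, and also shows how Lemma~\ref{lem:cut} handles the bare condition $\bm{m}_t=\bm{m}_{t+1}$.
\end{rema}

\begin{rema}
For particular aggregation functions one may condition on less by changing the list.
For example, in $\ell_\infty$-aggregation, to condition only on the selected time $t$, dimension $i$ and sign $\varepsilon\in\{-1,1\}$, apply Lemma~\ref{lem:cut} to $X=\varepsilon S_i(t)$ and the variables $X\pm S_j(u)$, $j\in[N]$, $u\in[T-1]$.
\end{rema}

\subsection{Power Analysis}

The cut points also describe the test away from the null hypothesis.

\begin{theo}
\label{thm:power}
For every $\alpha\in(0,1)$, the difference $\rP(p\le\alpha\mid\cE)-\alpha$ has the same sign as $\mu$.
\end{theo}

Thus the test is exactly unbiased against $\mu>0$.
This is an instance of the known monotone likelihood ratio property of truncated normal tests \citep{Lee16,Tib16}, and Appendix~\ref{app:power} gives a direct proof.
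It is not used for Theorem~\ref{thm:main}.
We state it in place of the approximate unbiasedness in Theorem~5 of \citet{UT17}, whose local expansion we do not reprove.

\section{Extension to Multiple CPs}
\label{sec:extension}

To find several CPs, \citet{UT17} run a WRAG method in sliding windows and report each center that is the maximizer in its own window.
Lemma~\ref{lem:cut} applies to this procedure even though the windows overlap.
Fix the signs, ranks and maximizer in every window, and pool the lists \eqref{eq:list} of all windows.
The pooled variables are linear in $Y$, and their signs decide whether this joint outcome occurs.
For a reported center, let $X$ be the statistic \eqref{eq:X} of its window, again with $v>0$, and take the cut points from the pooled list.
If the mean is constant in that window, then $\mu=0$, and \eqref{eq:p} is uniform given the joint outcome.

\appendix

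\section{Evaluation of Truncation Points}
\label{app:points}

This section is not needed for the proof of Theorem~\ref{thm:main}.
It shows how to compute \eqref{eq:LU}, and that the result is the original pair of truncation points.

Every variable in \eqref{eq:list} has the form $\bm{d}^\top\bm{S}(u)$ for a fixed $\bm{d}$, or is a difference of two such terms.
All slopes $\beta_i$, and hence all cut points, are therefore obtained from
\begin{align*}
\Cov(\bm{d}^\top\bm{S}(u),X)=(\bm{d}^\top\Sigma\bm{\delta})(\bm{\eta}_u^\top\Xi\bm{\eta}_t).
\end{align*}

Multiply each $S_i(u)$ in \eqref{eq:list} by its prescribed sign $(P_u)_{ii}$.
This changes no cut point.
(If the prescribed sign is $0$, then $\rP(\cE)>0$ forces the normal variable $S_i(u)$ to vanish almost surely, so it has no cut point.)
The constraints $A\vect(Y)\le\bm{0}$ of \citet{UT17}, including the non-negativity of the score, are now precisely $g_i\ge0$, $i\in[n]$.
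Their Lemma~1 uses $\bm{\gamma}=\Cov(\vect(Y),X)/v^2$ and $\bm{z}=\vect(Y)-\bm{\gamma}X$, so that
\begin{align*}
(A\bm{\gamma})_i=-\beta_i,
\qquad
\frac{-(A\bm{z})_i}{(A\bm{\gamma})_i}=\frac{g_i-\beta_iX}{-\beta_i}=x_i
\quad(\beta_i\neq0).
\end{align*}
Their truncation points are thus $\max_{\beta_i>0}x_i$ and $\min_{\beta_i<0}x_i$.
If $\beta_i\ne0$, then $g_i=\beta_i(X-x_i)$ has positive variance, and so it is almost surely positive on $\cE$.
Hence $\beta_i>0$ exactly when $x_i<X$, and the two pairs agree almost surely on $\cE$.

\section{Proofs}
\label{app:proofs}

We use two standard facts: uncorrelated jointly normal vectors are independent, and Fubini's theorem.
The main theorem is proved in full in \S\ref{app:lem} and \S\ref{app:thm}.

\subsection{Proof of Lemma~\ref{lem:cut}}
\label{app:lem}

The residuals $R_i=g_i-\beta_iX$ are uncorrelated with $X$, so $\bm{R}=(R_1,\ldots,R_n)$ is independent of $X$.
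By Fubini's theorem, we may compute probabilities with $\bm{R}$ replaced by a constant $\bm{r}$, and then average over $\bm{r}$.

The cut points $x_i=-r_i/\beta_i$ are then constants.
They divide $\RR$ into finitely many open intervals, which we call cells, and $X$ almost surely lies in a cell.
While $X$ is in a cell $(a,b)$, we have $(L,U)=(a,b)$.
Moreover, $\bm{s}$ is constant there, because $g_i=\beta_iX+r_i$ either is constant or vanishes only at its cut point.
Let $\Psi$ be the distribution function of $X$.
Since $\Psi(X)$ is uniform, for $\alpha\in(0,1)$ we have
\begin{align}
\label{eq:cell}
\rP(a<X<b,\ V\le\alpha)
=\rP\bigl(0<\Psi(X)-\Psi(a)\le\alpha\{\Psi(b)-\Psi(a)\}\bigr)
=\alpha\,\rP(a<X<b).
\end{align}
Summing over the cells on which $\bm{s}$ equals a given vector $\bm{s}_0$, and averaging over $\bm{r}$, gives
$\rP(\bm{s}=\bm{s}_0,\ V\le\alpha)=\alpha\,\rP(\bm{s}=\bm{s}_0)$.
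This proves both uniformity and independence.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

Read the list \eqref{eq:list} from left to right.
The signs of the first group decide whether $\hat{P}_u=P_u$ for all $u$.
If so, $P_u\bm{S}(u)$ is the vector of absolute scores, and the signs of the second group decide whether $\hat{G}_u=G_u$ for all $u$.
If this also holds, then $\tilde{\bm{\rho}}(u)=\bm{\rho}(u)$ and $X=\hat{\theta}_k(t)$, and the signs of the third group decide whether $(\hat{t},\hat{k})=(t,k)$.
A tie appears as a zero sign, and is settled by the fixed order.

Thus $\cE$ is determined by $\bm{s}$.
By Lemma~\ref{lem:cut}, $F_{\mu,v^2}^{[L,U]}(X)$ is uniform and independent of $\cE$, and on $\cE$ it equals $F_{\mu,v^2}^{[L,U]}(\hat{\theta}_k(t))$.
The last entry of \eqref{eq:list} has cut point $0$, and $X=\cF(\bm{S}(t))\ge0$ on $\cE$, so $L\ge0$ there.
The cut points involve only $Y$ and covariances, and so do not depend on $M$.
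\qed

\subsection{Proof of Theorem~\ref{thm:power}}
\label{app:power}

Fix $\bm{r}$ and a cell $(a,b)$ on which $\cE$ occurs.
There, $p\le\alpha$ means $X\ge q$, where $F_{0,v^2}^{[a,b]}(q)=1-\alpha$.
Let $f$ be the density of $\mathrm{N}(0,v^2)$.
Then $X$ has density $wf$, where $w(x)=\exp\{(\mu x-\mu^2/2)/v^2\}$.
Since $\int_a^b(I\{x\ge q\}-\alpha)f(x)\,dx=0$,
\begin{align*}
\rP(q\le X<b)-\alpha\,\rP(a<X<b)
=\int_a^b\bigl(I\{x\ge q\}-\alpha\bigr)\bigl(w(x)-w(q)\bigr)f(x)\,dx.
\end{align*}
For $x\ne q$, the integrand has the sign of $\mu$.
Now sum over such cells and average over $\bm{r}$.
As $\rP(\cE)>0$, such a cell exists for a set of $\bm{r}$ of positive probability.
Hence $\rP(\cE,\ p\le\alpha)-\alpha\,\rP(\cE)$ has the sign of $\mu$.
\qed

\section{Details of Remark~\ref{rem:null}}
\label{app:null}

\paragraph{The original pivot needs $\mu=0$}
Take $N=2$, $T=3$, identity covariance matrices and $\bm{c}_1=(1,0)^\top$.
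Let $t=k=1$, and let all $G_u$ and $P_u$ be identity matrices.
This outcome occurs on a neighborhood of the matrix with rows $(2,0,0)$ and $(1,0,0)$, so $\rP(\cE)>0$ for every $M$.
If $\bm{m}_1=\bm{m}_2=\bm{0}$ and $\bm{m}_3=(-1,0)^\top$, then $\bm{m}_t=\bm{m}_{t+1}$ but $\mu=1/\sqrt{6}$.
By Theorem~\ref{thm:power}, $\rP(p\le\alpha\mid\cE)>\alpha$.

\paragraph{A pivot under $\bm{m}_t=\bm{m}_{t+1}$ alone}
Following the spike test of \citet{Hyun16}, consider $X'=\bm{\delta}^\top(\bm{y}_t-\bm{y}_{t+1})$, which has mean zero under this condition.
Suppose that its variance is positive, as it is when $\Xi$ is positive definite.
Lemma~\ref{lem:cut}, applied to $X'$ and the unchanged list \eqref{eq:list}, gives a statistic $V'$ that is uniform given $\cE$.

In this case we also recover the original theorem when it is read as a bare existence statement, with this null hypothesis and finite endpoints.
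Let $H(x)=2\Phi(x/v)-1$ and $h=H(X)$, so that $0<h<1$ almost surely on $\cE$.
Define $L'$ and $U'$ by
\begin{align*}
H(L')=h-h(1-h)V',
\qquad
H(U')=h+h(1-h)(1-V').
\end{align*}
Both right-hand sides lie in $(0,1)$, and they differ by $h(1-h)$.
Hence $0<L'<U'<\infty$ and $F_{0,v^2}^{[L',U']}(\hat{\theta}_k(t))=V'$ almost surely on $\cE$.
Under $\mu=0$, the same formulas with $V$ in place of $V'$ give finite endpoints.
Such endpoints only re-encode a pivot; the truncation points of the actual test are those in Theorem~\ref{thm:main}.

\end{document}
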